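# Functional Observers with Linear Error Dynamics through Polynomial Division

Claude

*Autonomous unpublished manuscript*

*Abstract:* A short proof is given of the criterion of Kravaris and Venkateswaran for a scalar functional of the state of a smooth unforced nonlinear system to admit a linear observer with a prescribed characteristic polynomial. Necessity follows from one multiplication by an adjugate matrix. For sufficiency, the two design conditions are obtained together, as the quotient and the remainder of a single polynomial division. The same reasoning covers discrete-time systems, as well as observers with nonlinear output injection and an implicit output equation. When these nonlinearities are only continuous, the derivatives in the criterion are taken in nested form.

## 1. INTRODUCTION

In process monitoring and inferential control, the quantity of interest is often a single function of the state, and an observer built for that quantity alone can be much smaller than a state observer. Such functional observers were introduced for linear systems by Luenberger [1, 2]. Kravaris and Venkateswaran [3] studied them for systems

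$$\frac{dx}{dt}=F(x),\qquad y=H(x),\qquad z=q(x) \tag{1.1}$$

where:

$x\in\mathbb R^n$ is the state,
$y\in\mathbb R^p$ is the measurement,
$z\in\mathbb R$ is the quantity to be estimated,

and $F,H,q$ are smooth. Their main theorem [3, Proposition 2] characterizes, through one linear relation among Lie derivatives, the systems for which $z$ has a linear observer with prescribed eigenvalues. The purpose of this note is to prove that theorem more simply, under the same hypotheses.

The proof in [3] reappears, with adaptations, in work on discrete-time systems [4] and on fault estimation [5]. For necessity, all three papers compute the successive Lie derivatives (or shifts) of the observer transformation, form a weighted sum, cancel terms by the Cayley–Hamilton theorem and regroup what is left. For sufficiency, they start by postulating the four observer matrices. The transformation is then either displayed for the reader to verify [3], or computed row by row, with the leftover row matched against the criterion [4, 5]. An input-output formulation is developed in [6], and a method based on successive derivatives is given for linear systems in [7].

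The proof below needs none of these calculations. Its main observation is that *the functional is the quotient, and the Lie derivative of the transformation is the remainder, in a division by the prescribed characteristic polynomial*. The division defines the observer matrices, and both design conditions hold because quotient and remainder are unique.

The tools come from linear systems theory. Elimination of the state by the adjugate is standard [8]. Representing a state by a polynomial, and the dynamics by multiplication modulo a fixed polynomial, is Fuhrmann's polynomial model [9]. The difference quotient that produces the transformation is the state map of Rapisarda and Willems [10], in the two-variable form of van der Schaft and Rapisarda [11]. Polynomial methods have also been applied to observers for linear systems, see e.g. [12]. The contribution here is the use of these ideas to shorten the proof for (1.1); the criterion and the resulting observer are those of [3]. No result of the cited papers is assumed.

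Section 2 will recall the design conditions, and Section 3 will prove the criterion. Section 4 will treat linear and discrete-time systems. Section 5 will apply the argument to the more general observers of [3, Proposition 2′].

## 2. DEFINITION OF A LINEAR FUNCTIONAL OBSERVER FOR A NONLINEAR SYSTEM

Write $L=\sum_{k=1}^n F_k(x)\,\partial/\partial x_k$ for the Lie derivative along $F$. It acts on vectors entry by entry. On polynomials in an indeterminate $\lambda$ whose coefficients are functions of $x$, it acts coefficient by coefficient, and so commutes with multiplication by $\lambda$.

**Definition 1** ([3]): *Let $A,B,C,D$ be real matrices of sizes $\nu\times\nu$, $\nu\times p$, $1\times\nu$, $1\times p$. The system*

$$\frac{d\hat\xi}{dt}=A\hat\xi+By,\qquad \hat z=C\hat\xi+Dy \tag{2.1}$$

*is a functional observer for (1.1) if some $C^1$ map $\mathcal T:\mathbb R^n\to\mathbb R^\nu$ satisfies*

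$$L\mathcal T=A\mathcal T+BH, \tag{2.2}$$

$$q=C\mathcal T+DH. \tag{2.3}$$

Under these conditions, $e=\hat\xi-\mathcal T(x)$ obeys $de/dt=Ae$ along the trajectories of (1.1), and $\hat z-z=Ce$. The error is therefore governed by the eigenvalues of $A$. These will be prescribed, with multiplicity, as the roots of a real polynomial

$$\alpha(\lambda)=\lambda^\nu+\alpha_1\lambda^{\nu-1}+\dots+\alpha_\nu,\qquad \nu\ge1 .$$

In applications $\alpha$ is Hurwitz and $\nu<n$, but the proofs use neither property.

## 3. NECESSARY AND SUFFICIENT CONDITION FOR THE EXISTENCE OF A LINEAR FUNCTIONAL OBSERVER

The main theorem of [3] can be stated in the following way.

**Proposition 1**: *The smooth system (1.1) has a functional observer (2.1) with $\det(\lambda I-A)=\alpha(\lambda)$ if and only if $\alpha(L)q$ is a linear combination, with constant real coefficients, of the functions $L^kH_j$, $0\le k\le\nu$, $1\le j\le p$; that is, if and only if*

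$$\alpha(L)\,q=\beta(L)\,H \tag{3.1}$$

*for some row $\beta(\lambda)$ of $p$ real polynomials of degree at most $\nu$.*

**Proof**: i) *Necessity*: By (2.2), $L$ maps the real vector space spanned by the smooth functions and the entries of $\mathcal T$ into itself, so any polynomial in $L$ may be applied to $\mathcal T$. Write (2.2) as $(LI-A)\mathcal T=BH$. The polynomial identity

$$\operatorname{adj}(\lambda I-A)\,(\lambda I-A)=\alpha(\lambda)I, \tag{3.2}$$

with $L$ substituted for $\lambda$, gives $\alpha(L)\mathcal T=\operatorname{adj}(LI-A)BH$. Hence, by (2.3),

$$\alpha(L)\,q=\big[\,C\operatorname{adj}(LI-A)B+\alpha(L)D\,\big]H .$$

The entries of the adjugate have degree less than $\nu$, so this is (3.1).

ii) *Sufficiency*: Identify each vector $\xi\in\mathbb R^\nu$ with the polynomial $\xi_1+\xi_2\lambda+\dots+\xi_\nu\lambda^{\nu-1}$. For $y\in\mathbb R^p$, divide $\lambda\xi+\beta(\lambda)y$ by $\alpha(\lambda)$. The dividend has degree at most $\nu$, so the quotient is a number. Quotient and remainder are linear in $(\xi,y)$, and thus define real matrices $A,B,C,D$ through

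$$\lambda\xi+\beta(\lambda)y=\alpha(\lambda)\,(C\xi+Dy)+(A\xi+By). \tag{3.3}$$

Here $A$ is multiplication by $\lambda$ modulo $\alpha$, which is the companion matrix of $\alpha$. Its characteristic polynomial is therefore $\alpha$.

Since $\lambda^k-L^k=(\lambda-L)(\lambda^{k-1}+\lambda^{k-2}L+\dots+L^{k-1})$, the expression

$$\mathcal T=\frac{\alpha(\lambda)-\alpha(L)}{\lambda-L}\,q-\frac{\beta(\lambda)-\beta(L)}{\lambda-L}\,H \tag{3.4}$$

is a polynomial in $\lambda$ of degree less than $\nu$ with smooth coefficients, that is, a smooth map $\mathbb R^n\to\mathbb R^\nu$. By (3.1), it satisfies $(\lambda-L)\mathcal T=\alpha(\lambda)q-\beta(\lambda)H$, or

$$\lambda\mathcal T+\beta(\lambda)H=\alpha(\lambda)\,q+L\mathcal T. \tag{3.5}$$

Because $L\mathcal T$ has degree less than $\nu$, equation (3.5) is, at each point $x$, the division (3.3) for $\xi=\mathcal T(x)$ and $y=H(x)$. Equality of the remainders is (2.2), and equality of the quotients is (2.3). $\square$

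*Remark*: The standard fact used about the companion matrix can be checked directly. In $\lambda I-A$, add $\lambda^{k-1}$ times row $k$ to the first row, for $k=2,\dots,\nu$. The first row becomes $(0,\dots,0,\alpha(\lambda))$, and the cofactor of its last entry is $1$.

The proof also gives a design rule:

*Given $\beta$ satisfying (3.1), divide $\lambda\hat\xi+\beta(\lambda)y$ by $\alpha(\lambda)$. The quotient is $\hat z$ and the remainder is $d\hat\xi/dt$.*

Explicitly, $C=[\,0\ \cdots\ 0\ \ 1\,]$, $D$ is the coefficient of $\lambda^\nu$ in $\beta$, and the rows of $B$ are the coefficients of $\beta-\alpha D$ in ascending order. These are the matrices of [3, eq. (5.6)].

*Example*: A unit mass with position $x_3$ is attached, through a spring of stiffness $\kappa>0$ and a damper with coefficient $c>0$, to a body with position $x_1$ and arbitrary smooth acceleration $\phi(x)$:

$$\dot x_1=x_2,\qquad \dot x_2=\phi(x),\qquad \dot x_3=x_4,\qquad \dot x_4=\kappa(x_1-x_3)+c(x_2-x_4).$$

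Let $y=x_1$, $z=x_4$ and $\alpha=\lambda^2+c\lambda+\kappa$. The last state equation says that $\alpha(L)x_3=(cL+\kappa)x_1$. Applying $L$ gives (3.1) with $\beta=c\lambda^2+\kappa\lambda$. Division of $\lambda(\hat\xi_1+\hat\xi_2\lambda)+\beta y$ by $\alpha$ yields the observer

$$\hat z=\hat\xi_2+cy,\qquad \frac{d\hat\xi_1}{dt}=-\kappa\hat z,\qquad \frac{d\hat\xi_2}{dt}=\hat\xi_1+\kappa y-c\hat z,$$

and (3.4) gives $\mathcal T=(-\kappa x_3,\ x_4-cx_1)$.

## 4. FUNCTIONAL OBSERVERS FOR LINEAR AND FOR DISCRETE-TIME SYSTEMS

Let (1.1) be linear, with $F,H,q$ now denoting matrices. Then $L$ sends the function $vx$ to $vFx$ for every row $v$, so the map (3.4) is linear and (3.1) becomes

$$q\,\alpha(F)\in\operatorname{span}\{H_jF^k:\ 0\le k\le\nu,\ 1\le j\le p\}, \tag{4.1}$$

where $H_j$ is the $j$-th row of $H$. This is [3, Proposition 3]. If $(H,F)$ is observable with observability index $\nu_o\ge2$, the span contains every row as soon as $\nu=\nu_o-1$. One recovers Luenberger's observer of order $\nu_o-1$, for any real monic $\alpha$ of that degree [1, 2].

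The proof of Proposition 1 uses only that $L$ is linear and preserves smooth functions. It therefore applies unchanged to $Lf=f\circ F$, for which (2.2) and (2.3) are the design conditions for the discrete-time system $x(k+1)=F(x(k))$. This proves [4, Proposition 1].

## 5. EXISTENCE OF FUNCTIONAL OBSERVERS WITH NONLINEAR OUTPUT INJECTION

The second class of observers considered in [3] is

$$\frac{d\hat\xi}{dt}=A\hat\xi+\mathcal B(y),\qquad \mathcal G(\hat z,y)=C\hat\xi. \tag{5.1}$$

Here $\mathcal B:\mathbb R^p\to\mathbb R^\nu$ and $\mathcal G:\mathbb R\times\mathbb R^p\to\mathbb R$ are continuous, and $\mathcal G(\cdot,y)$ is bijective for every $y$. System (5.1) is a functional observer for (1.1) if some $C^1$ map $\mathcal T$ satisfies

$$L\mathcal T=A\mathcal T+\mathcal B(H),\qquad \mathcal G(q,H)=C\mathcal T. \tag{5.2}$$

The criterion of [3, Proposition 2′] asks for scalar functions $\gamma_0(z,y),\gamma_1(y),\dots,\gamma_\nu(y)$ such that

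$$\alpha(L)\big(\gamma_0(q,H)\big)=\sum_{k=1}^{\nu}L^{k-1}\big(\gamma_k(H)\big). \tag{5.3}$$

If these functions are only continuous, the individual terms of (5.3) need not exist, so its meaning must be specified. Put

$$g=\gamma_0(q,H),\qquad w=\sum_{k=1}^\nu\lambda^{k-1}\gamma_k(H),\qquad \alpha(\lambda)g-w=f_0\lambda^\nu+f_1\lambda^{\nu-1}+\dots+f_\nu .$$

Then (5.3) reads $L^\nu f_0+L^{\nu-1}f_1+\dots+f_\nu=0$. We say that it holds *in nested form* if the recursion $u_0=f_0$, $u_k=Lu_{k-1}+f_k$ produces $C^1$ functions $u_0,\dots,u_{\nu-1}$ and ends with $u_\nu=0$. This agrees with the ordinary meaning whenever all the Lie derivatives in (5.3) are taken of $C^1$ functions, and in particular for smooth $\gamma_k$.

**Proposition 1′**: *The smooth system (1.1) has a functional observer (5.1) with $\det(\lambda I-A)=\alpha(\lambda)$ if and only if (5.3) holds in nested form for some continuous $\gamma_0,\dots,\gamma_\nu$, with $\gamma_0(\cdot,y)$ bijective for every $y$. The equivalence remains true when $\mathcal B,\mathcal G$ and the $\gamma_k$ are all required to be smooth, and (5.3) then has its ordinary meaning.*

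**Proof**: Comparing coefficients with $\tau=u_0\lambda^{\nu-1}+\dots+u_{\nu-1}$ shows that the nested form of (5.3) is equivalent to

$$\alpha(\lambda)g-w=(\lambda-L)\tau \tag{5.4}$$

for some polynomial $\tau$ of degree less than $\nu$ with $C^1$ coefficients.

i) *Necessity*: Let $r(\lambda)=C\operatorname{adj}(\lambda I-A)$, a row of polynomials of degree less than $\nu$, and let $\tau=r(\lambda)\mathcal T$ be its product with the column $\mathcal T$. By (5.2) and (3.2),

$$(\lambda-L)\tau=r(\lambda)\big[(\lambda I-A)\mathcal T-\mathcal B(H)\big]=\alpha(\lambda)\,\mathcal G(q,H)-r(\lambda)\mathcal B(H).$$

This is (5.4), with $\gamma_0=\mathcal G$ and with $\gamma_k(y)$ the coefficient of $\lambda^{k-1}$ in $r(\lambda)\mathcal B(y)$.

ii) *Sufficiency*: Identify vectors with polynomials as before, and define $A,C$ by the division $\lambda\xi=\alpha(\lambda)C\xi+A\xi$, so that $A$ is the companion matrix of $\alpha$. Equation (5.4) reads $\lambda\tau+w=\alpha(\lambda)g+L\tau$. Since $w$ and $L\tau$ have degree less than $\nu$, uniqueness of quotient and remainder gives $g=C\tau$ and $L\tau=A\tau+w$. This is (5.2), with $\mathcal T=\tau$, $\mathcal G=\gamma_0$ and $\mathcal B=(\gamma_1,\dots,\gamma_\nu)^\top$.

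In both directions the new functions are constant linear combinations of the given ones, so continuity and smoothness are each preserved. $\square$

## 6. CONCLUSION

The existence criteria of [3] have been derived from the adjugate identity, the factorization of $\lambda^k-L^k$ and division with remainder. One division supplies the observer matrices and establishes both design conditions, so neither a formula for the iterated derivatives of the transformation nor a row-by-row verification is required. The plant dynamics enters only through the linear operator $L$, which explains why the criterion has the same form for linear, nonlinear and discrete-time systems.
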